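# Hardness of rounding almost exact relaxations of covering problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for covering problems are commonly obtained by rounding a linear programming (LP) relaxation, and the integrality gap is taken to measure how well this can be done. If the gap is one for every nonnegative cost vector, solving the relaxation solves the problem. One may hope that a gap close to one for every cost vector also leads to a good algorithm.

We show that it does not. For every $\varepsilon>0$ there are $\delta>0$ and covering problems in $n$ binary variables, with implicitly given constraints and a polynomially solvable relaxation, that are NP-hard to approximate within $n^{1-\varepsilon}$, even under the promise that the gap is at most $1+n^{-\delta}$ for all nonnegative costs. A ratio of $n$ is trivial. The same bound holds unconditionally for algorithms that access the relaxation through at most $2^{n^\delta}$ oracle calls. For an explicit LP of size $N$ with auxiliary variables and gap $1+o(1)$, we rule out the ratio $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms. For cut covering with 0–1 requirements given by an oracle, every algorithm making polynomially many calls has ratio $\Omega(n/\log n)$ on some instances of gap $O(\log n)$.

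## 1. Introduction

A covering problem has the form

$$
\begin{aligned}
IZ(c)=\text{minimize}\quad & cx\\
\text{subject to}\quad & Ax\ge b,\\
& x\in\{0,1\}^n,
\end{aligned}\tag{1}
$$

with $A,b,c$ nonnegative. Its relaxation has feasible region $P=\{x\in[0,1]^n:Ax\ge b\}$ and value $Z(c)$. We call such a nonempty $P$ a *covering polytope*. Equivalently, $P$ is a polytope in the unit cube that is closed under increasing coordinates within the cube. We write $\operatorname{gap}(P)$ for the least $\alpha\ge1$ such that

$$IZ(c)\le \alpha Z(c)\qquad\text{for all }c\ge0 .$$

Bertsimas and Vohra [1] asked whether good, and especially best possible, approximation algorithms can be produced by a general method. For covering problems they proposed generic ways of rounding the relaxation. No guarantee relative to $Z(c)$ can be better than $\operatorname{gap}(P)$, so their program leads to the following question:

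*If a covering relaxation can be solved efficiently and has a small gap, can a good integer solution always be found efficiently?*

There are reasons to expect so. If $\operatorname{gap}(P)=1$, every vertex of $P$ is integral. In general, zero and very large costs simulate the fixing of variables, so the LP estimates the optimum of every subproblem. Moreover, $\operatorname{gap}(P)$ times any point of $P$ dominates a convex combination of integer solutions (Carr and Vempala [2]). Carr, Haddadan and Phillips [3] turn a gap $\alpha$ into an algorithm with ratio $\alpha^n$. Generic rounding schemes essentially attain the gap for constraint satisfaction problems of a fixed type [4,5]. In discrepancy theory, a bound that holds for all subproblems can be attained algorithmically with logarithmic loss [6].

The closest negative result we know is that of Feige and Jozeph [7]. Assuming that some total NP search problem is hard, they construct relaxations whose gap no efficient rounding attains. There the gap is measured for the objective that comes with the instance. The difficulty here is to hide the good solutions from an algorithm that can learn the optimal value, almost exactly, for any costs it chooses.

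Our results are as follows.

1. For covering problems with implicitly given constraints, a gap of $1+n^{-\delta}$ does not make the ratio $n^{1-\varepsilon}$ attainable (Theorems 1 and 2). This holds unconditionally in the oracle model. It holds under $\mathrm P\ne\mathrm{NP}$ when the gap is a promise. If factoring is hard, it holds for a family in which every instance has this gap.
2. When the relaxation is an explicit LP of size $N$ with auxiliary variables, a promised gap of $1+o(1)$ does not make the ratio $2^{\log^{1-\varepsilon}N}$ attainable, unless NP has quasi-polynomial algorithms (Theorem 3).
3. For the cut covering problems of [1], with a 0–1 requirement function given by an oracle and $10\ln n\le\alpha\le\sqrt n$, a gap of $O(\alpha)$ does not allow a ratio below $n/(10\alpha)$ with $e^\alpha$ calls (Theorem 4).

The exponent in the first result is best possible. Adding variables in order of cost until the solution is feasible has ratio $n$ for every covering problem, because every solution contains a variable at least as expensive as the last one added. Our problems are constructed for the purpose, and we do not settle the case of an explicitly listed nonnegative matrix without auxiliary variables.

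The main idea is to hide solutions at many scales, each slightly more expensive and slightly more tolerant of missing variables than the previous one. At each scale we add fractional points, called decoys, that carry no information. For any costs, the decoys undercut all but a short, computable list of hidden solutions of the same scale. This makes the LP solvable. They are in turn nearly matched by hidden solutions of the next scale. This makes the gap small.

Section 2 treats general covering problems, Section 3 explicit linear programs, and Section 4 cut covering. Section 5 lists open problems.

## 2. General covering problems

With $m$ explicitly listed rows, problem (1) can be approximated within $O(\log m)$ [8]. A polynomial lower bound therefore requires implicit constraints, as in cutset formulations. We call a family of covering polytopes $P_I$ *polynomially solvable* if an algorithm, given $I$ and $c$, minimizes $cx$ over $P_I$ in polynomial time. For polytopes whose vertices have polynomial encoding length, separation reduces to polynomially many such optimizations [9].

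We identify subsets of the set $X$ of variables with their incidence vectors, and write $x(S)=\sum_{e\in S}x_e$ and $|x|=x(X)$. The convex hull of finitely many covering polytopes, which we call its *pieces*, is a covering polytope. A linear function attains its minimum on one of the pieces. Every 0–1 point of the hull lies in a piece, since it is a vertex of the cube.

Given $c\ge0$, we order $X$ by cost, breaking ties by index, and call the initial segments *prefixes*. Each $T_\theta=\{e:c_e\le\theta\}$ is a prefix. The $s$ cheapest elements of a set $S$ have total cost

$$\int_0^\infty\bigl(s-|S\cap T_\theta|\bigr)^+\,d\theta. \tag{2}$$

### 2.1. A code whose exceptional words can be listed

We encode strings as small subsets of $X$. Umans [10] used dispersers in a related way to prove hardness of monotone minimization problems. The object we need is an efficiently decodable extractor code in the sense of Ta-Shma and Zuckerman [11]. We obtain it from the code of Parvaresh and Vardy [12], with the analysis of Guruswami, Umans and Vadhan [13], followed by a hashing step.

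Fix an integer $k\ge1$, and let $\ell$ be a power of 4 that is large in terms of $k$. Put

$$d=\ell^{3k+9},\qquad r=d^2,\qquad q=d^k,\qquad n=rq,\qquad X=\{1,\dots,r\}\times\mathbb Z_q .$$

**Proposition 1.** *There is a polynomial time map that assigns to each message $f\in\{0,1\}^{2\ell}$ a set $C(f)\subseteq X$, with one element in each $\{j\}\times\mathbb Z_q$, and has the following property. For every $T\subseteq X$, all but at most $n$ messages satisfy*

$$\left|\frac{|C(f)\cap T|}{r}-\frac{|T|}{n}\right|\le\frac1\ell. \tag{3}$$

*Given $T$, the exceptions can be listed in deterministic polynomial time.*

**Proof.** Let $\mathbb F$ be the field with $d$ elements. Identify $\{1,\dots,r\}$ with $\mathbb F^2$ and $\mathbb Z_q$ with $\mathbb F^k$, as sets. Let $h=d/\ell^3$, and let $\Pi\in\mathbb F[Y]$ be irreducible of degree $2\ell$. View $f$ as a polynomial of degree less than $2\ell$. Define

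$$f_i=f^{h^i}\bmod\Pi,\qquad \Gamma(f,y)=(f_0(y),\dots,f_k(y)),$$

$$H_s(v_0,\dots,v_k)=(v_1+sv_0,\;v_2+s^2v_0,\;\dots,\;v_k+s^kv_0),$$

$$C(f)=\{(y,s,H_s(\Gamma(f,y))):y,s\in\mathbb F\}.$$

Given $T$, let $T_{y,s}=\{z:(y,s,z)\in T\}$ and

$$g_y(v)=\frac1d\sum_{s}\left(1\{H_s(v)\in T_{y,s}\}-\frac{|T_{y,s}|}{q}\right).$$

The left side of (3) equals $|\mathrm E_y\,g_y(\Gamma(f,y))|$.

The additive character of $\mathbb F^k$ indexed by $a$, composed with $H_s$, is the character of $\mathbb F^{k+1}$ indexed by $(a(s),a)$, where $a(s)=\sum_{i=1}^k a_is^i$. For $a\ne0$, this polynomial takes each value at most $k$ times. Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathrm E_v\,g_y(v)^2=\frac1{d^2}\sum_{a\ne0}\sum_{b\in\mathbb F}\Bigl(\sum_{s:a(s)=b}\widehat{1_{T_{y,s}}}(a)\Bigr)^2\le\frac kd .$$

Hence the set $\Omega=\{(y,v):|g_y(v)|>1/(2\ell)\}$ has size at most

$$4k\ell^2d^{k+1}<\ell^3d^{k+1}=h^{k+2}.$$

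By linear algebra we find a nonzero polynomial $Q(Y,V_0,\dots,V_k)$, of degree less than $h$ in each variable, that vanishes on $\Omega$. Since $\Pi$ has no roots in $\mathbb F$, we may divide out powers of $\Pi(Y)$ and assume that it does not divide $Q$.

Suppose $f$ violates (3). As $|g_y|\le1$, we have $(y,\Gamma(f,y))\in\Omega$ for more than $d/(2\ell)$ values of $y$. The polynomial $Q(Y,f_0(Y),\dots,f_k(Y))$ has degree less than $2(k+2)\ell h\le d/(2\ell)$, so it is zero. Thus $f$ is a root, in the field $\mathbb F[Y]/\Pi$, of

$$Q^*(U)=Q(Y,U,U^h,\dots,U^{h^k})\bmod\Pi .$$

Distinct monomials in $V_0,\dots,V_k$ become distinct powers of $U$. So $Q^*$ is nonzero, and its degree is less than $h^{k+1}\le n$.

In characteristic 2, irreducible polynomials and roots can be found in deterministic polynomial time [14,15]. We list the roots and test (3) for those that are messages. $\square$

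### 2.2. The relaxation

Let $W\subseteq\{0,1\}^\ell$ be a set of witnesses. A message is *valid* if its first $\ell$ bits lie in $W$. We construct a polytope $P_W$ as follows.

1. Set $m_0=\sqrt\ell$ and $m_{i+1}=\min\{q,\;m_i+\lfloor m_i/\sqrt\ell\rfloor\}$, stopping at $m_L=q$. Set $\beta_i=1-2i/\ell$. Since $L=O(\sqrt\ell\log\ell)$, we have $\beta_i-1/\ell\ge3/4$ for all $i\le L$.
2. Let $B_i(f)=\{(j,z+u):(j,z)\in C(f),\ 0\le u<m_i\}$, a set of size $rm_i$. Define
$$R_i(f)=\{x\in[0,1]^X:\ x(B_i(f))\ge\beta_i rm_i\}.$$
The right-hand side is an integer, so $R_i(f)$ is integral. Since $B_L(f)=X$, the polytope $R_L=R_L(f)$ does not depend on $f$.
3. For $i<L$, define the decoy
$$D_i=\Bigl\{x\in[0,1]^X:\ \sum_e\min\{x_e,m_i/q\}\ge(\beta_i-1/\ell)\,rm_i\Bigr\}.$$
4. Let $P_W$ be the convex hull of $R_L$, all $D_i$, and all $R_i(f)$ with $f$ valid.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $k$ and $\delta>0$ such that $n^\delta=\sqrt\ell$ and the following hold for all sufficiently large $\ell$ and every $W$.*

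*(a) Optimization and separation over $P_W$ can be carried out in polynomial time with polynomially many tests of membership in $W$.*

*(b) If $W\ne\emptyset$, then $\operatorname{gap}(P_W)\le1+n^{-\delta}$ and $IZ(\mathbf 1)\le n^\varepsilon/4$.*

*(c) From any integer solution with fewer than $n/2$ elements, one can compute in polynomial time a list of strings that contains a member of $W$.*

**Proof.** Choose $k$ with $k+2\ge3/\varepsilon$, and let $\delta=1/(2(3k+9)(k+2))$.

Call $f$ *typical for $T$* if (3) holds for all $q$ translates of $T$ in the second coordinate. By Proposition 1, at most $n^2$ messages are atypical for $T$, and we can list them. A typical message satisfies

$$\left|\frac{|B_i(f)\cap T|}{rm_i}-\frac{|T|}{n}\right|\le\frac1\ell\qquad\text{for all }i. \tag{4}$$

Fix $c\ge0$, and for $\beta\le1$ put

$$\Psi(\beta)=\int_0^\infty\bigl(\beta-|T_\theta|/n\bigr)^+d\theta .$$

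The minimum over $D_i$ is attained by giving the value $m_i/q$ to the $(\beta_i-1/\ell)n$ cheapest variables. By (2),

$$\min_{D_i}cx=rm_i\,\Psi(\beta_i-1/\ell). \tag{5}$$

The minimum over $R_i(f)$ is attained by the $\beta_irm_i$ cheapest elements of $B_i(f)$. If $f$ is typical for every prefix, then (2) and (4) give, for $i<L$,

$$\min_{R_i(f)}cx\ \ge\ rm_i\,\Psi(\beta_i-1/\ell)=\min_{D_i}cx. \tag{6}$$

Since $\beta_{i+1}+1/\ell=\beta_i-1/\ell$, they also give

$$\min_{R_{i+1}(f)}cx\ \le\ rm_{i+1}\,\Psi(\beta_{i+1}+1/\ell)=\frac{m_{i+1}}{m_i}\min_{D_i}cx. \tag{7}$$

(a) List the at most $n^3$ messages that are atypical for some prefix, and keep the valid ones. Minimize over their pieces, over the decoys and over $R_L$. By (6), no other piece gives a smaller value.

If $c$ has negative entries, replace them by zero, solve, and raise those variables to one. Every output has coordinates that are multiples of $1/q$. Every vertex is the unique optimum for some $c$, so the vertices have the same property. Separation now follows from [9].

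(b) If the LP optimum lies in an integral piece, then $IZ(c)=Z(c)$. Otherwise it lies in some $D_i$. There are at least $2^\ell>n^3$ valid messages, so one of them is typical for every prefix. By (7),

$$IZ(c)\le\frac{m_{i+1}}{m_i}Z(c)\le(1+\ell^{-1/2})Z(c).$$

Also, $B_0(f)$ is feasible for valid $f$, and has $d^2\sqrt\ell\le d^3/4\le n^\varepsilon/4$ elements.

(c) An integer point of $R_L$ or of a decoy has at least $3n/4$ elements. A solution $S$ with $|S|<n/2$ therefore lies in $R_i(f)$ for some valid $f$. Then $|B_i(f)\cap S|\ge\frac34rm_i$, which violates (4) with $T=S$. Hence $f$ appears in the list of messages atypical for $S$. $\square$

### 2.3. Algorithmic implications

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following hold, already for unit costs.*

*(a) Consider a randomized algorithm that accesses a covering polytope only through at most $2^{n^\delta}$ calls to optimization and separation oracles. For infinitely many $n$, there are a polytope of gap at most $1+n^{-\delta}$ and oracles for it on which the algorithm attains the ratio $n^{1-\varepsilon}$ with probability $o(1)$.*

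*(b) If $\mathrm P\ne\mathrm{NP}$, there is a polynomially solvable family for which no polynomial time algorithm attains the ratio $n^{1-\varepsilon}$ on all instances of gap at most $1+n^{-\delta}$.*

*(c) If some total NP search problem, such as factoring, has no polynomial time algorithm, there is such a family in which every instance has gap at most $1+n^{-\delta}$.*

**Proof.** By Theorem 1, when $W\neq\emptyset$, a solution within the ratio $n^{1-\varepsilon}$ has at most $n/4$ elements and yields a member of $W$.

For (a), take $W=\{w\}$ with $w$ uniformly random, and implement the oracles by Theorem 1(a). The algorithm, followed by decoding and testing of its output, compares at most $2^{\sqrt\ell}n^{O(1)}$ strings with $w$. Success requires one comparison to be positive. This has probability at most $2^{\sqrt\ell-\ell}n^{O(1)}=o(1)$.

For (b), let $W$ be the set of satisfying assignments of a formula, padded to length $\ell$. Running the algorithm up to its time bound and decoding its output decides satisfiability.

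For (c), let $W$ be the set of padded solutions of the given instance of the search problem. This set is never empty. $\square$

**Remark.** The assumption in (c) is necessary. If every instance of a polynomially solvable family has gap at most 2, then finding an integer solution of cost at most $2Z(c)$ is itself a total NP search problem.

## 3. Covering problems with an explicit linear program

The LP algorithm of Section 2 calls a decoder. We now show that a similar separation holds when $P$ is the projection of an explicitly written LP. The original variables are binary and carry the costs. The auxiliary variables are continuous.

We use a lifting in the style of Sherali and Adams [16], the self-correction of polynomials along lines [17], and conditioning, a familiar tool for rounding hierarchies [18]. The main step shows that every lifted solution splits, up to a small error, into true witnesses and a part that acts as a decoy.

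### 3.1. A decomposition of lifted solutions

Let $\varphi$ be a 3-CNF formula with $\ell$ variables, and let $m=\lceil\log_2 2\ell\rceil$. In this section $\mathbb F$ is a field whose size $d$ is a power of 2 with $m+2\le d<2(m+2)$. Put $V=\mathbb F^m$, and place the variables of $\varphi$ at distinct points of $\{0,1\}^m$. A word $w\in\mathbb F^V$ is *valid* if it passes the following checks:

1. On each line, it is a polynomial of degree at most $m$.
2. At the points of each clause, it takes values in $\{0,1\}$ that satisfy the clause.

Each check reads at most $d$ points. If $\varphi$ is unsatisfiable, no word is valid. Otherwise at least $2^\ell$ words are valid: fill the unused points of $\{0,1\}^m$ arbitrarily and take the multilinear extension.

A *pseudo-distribution* $\mu$ of order $s$ assigns to every set of at most $s$ points a distribution of values that passes the checks contained in that set. These distributions must have consistent marginals. We write $\omega_j$ for the value at $j$, and $\mu(G)$ for the probability of an event $G$ that depends on at most $s$ points. Conditioning on an event of positive probability that depends on $s'$ points gives a pseudo-distribution of order $s-s'$. Expectations over points and tuples of points are uniform.

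**Proposition 2.** *(a) If $\mu$ has order at least $s+d$, $w$ is valid and $j\in V$, then*

$$\mathrm E_{I\in V^s}\,\mu(\omega_I=w_I,\ \omega_j\ne w_j)\le(1-1/d)^s\,\mu(\omega_j\ne w_j).$$

*In particular, two distinct valid words agree on a random $s$-tuple with probability at most $(1-1/d)^s$.*

*(b) If $\mu$ has order at least $d$ and $\mathrm E_j\sum_a\mu(\omega_j=a)^2\ge1-1/(2d^2)$, then some valid word $w$ has $\mathrm E_j\,\mu(\omega_j\ne w_j)\le1/(2d^2)$.*

**Proof.** There are at least $|V|/d$ lines through $j$, and they partition $V\setminus\{j\}$. On each, the other $d-1\ge m+1$ values determine the value at $j$.

(a) Suppose $G$ depends on at most $s$ points and implies $\omega_j\ne w_j$. Under $G$, each line through $j$ contains another disagreement with $w$. Summing over these lines gives

$$\mathrm E_i\,\mu(G,\ \omega_i\ne w_i)\ge\mu(G)/d.$$

The inequality follows by adding the points of $I$ one at a time. For the last assertion, let $\mu$ be concentrated on the second word.

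(b) Let $w_j$ be a most likely value at $j$, and put $e_j=\mu(\omega_j\ne w_j)$. Then $e_j\le1-\sum_a\mu(\omega_j=a)^2$, so $\mathrm E_je_j\le1/(2d^2)$.

For each $j$, some line through $j$ has $\sum_{i\ne j}e_i\le1/(2d)$. With probability at least $1-1/(2d)$, all its other points take the values $w_i$, which forces one particular value at $j$. Thus $e_j\le1/(2d)$ for every $j$. On the points of any check, $\omega$ therefore equals $w$ with positive probability. Hence $w$ passes the check. $\square$

Let $K\ge8$ be a power of 2, which will be the hardness ratio. Set

$$\eta=\frac1{8K^2},\qquad q=\frac K\eta,\qquad \kappa=\frac{\eta^2}q,\qquad \rho=\frac{\kappa}{4K},$$

$$k=\lceil4d^2\ln(1/\kappa)\rceil,\qquad r=d^{(m+2)k},\qquad n=rq .$$

Let $t$ be the least positive integer for which $\tau=(1-1/d)^t$ satisfies

$$t\tau\le\Bigl(\frac{\rho}{4rkK}\Bigr)^2. \tag{8}$$

Then $t=O(d\log r)$.

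Identify $\mathbb F^k$ with the field of $d^k$ elements. Taking the first $\log_2q$ bits of each affine map of this field gives a pairwise independent family of $d^{2k}$ functions $g:\mathbb F^k\to\{1,\dots,q\}$. Let $X$ consist of the $n$ triples $(J,g,z)$ with $J\in V^k$, $g$ in this family, and $1\le z\le q$. Encode a word by the $r$-element set

$$B(w)=\{(J,g,g(w_J)):J,g\}.$$

For a pseudo-distribution $\mu$, define

$$p(\mu)_e=\mu(e\in B(\omega)),\qquad \gamma_s(\mu)=\mathrm E_{J\in V^s}\sum_a\mu(\omega_J=a)^2 .$$

Call $\mu$ *diffuse* if $\gamma_k(\mu)\le\kappa$. As in the leftover hash lemma [19], pairwise independence gives $\|p(\mu)-\mathbf 1/q\|_2^2\le r\gamma_k(\mu)$. By the Cauchy–Schwarz inequality, a diffuse $\mu$ satisfies

$$\|p(\mu)-\mathbf 1/q\|_1\le\eta r. \tag{9}$$

**Proposition 3.** *Let $\mu$ have order $2t+k+d$. There are $I\in V^t$ and a possibly empty set $\mathcal H$ of valid words, with distinct restrictions to $I$, such that:*

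*(a) For each $w\in\mathcal H$, the event $G_w=\{\omega_I=w_I\}$ has positive probability, and $\|p(\mu\mid G_w)-1_{B(w)}\|_1\le1/K$.*

*(b) If $G_0$ is the event that no $G_w$ occurs, then $\mu(G_0)\le1/K$ or $\mu\mid G_0$ is diffuse.*

**Proof.** Let $\mathcal H$ consist of the valid words with $\mathrm E_{I'\in V^t}\,\mu(\omega_{I'}=w_{I'})\ge\rho$. For every valid $w$ and every $I\in V^t$, summing Proposition 2(a) over the points of $I$ gives

$$\mathrm E_{I'}\,\mu(\omega_{I'}=w_{I'},\ \omega_I\ne w_I)\le t\tau<\rho/2. \tag{10}$$

Thus $\mu(\omega_I=w_I)>\rho/2$ for every $w\in\mathcal H$ and every $I$. Any $2/\rho$ valid words have distinct restrictions to some $I$, because $(2/\rho)^2\tau<1$. It follows that $|\mathcal H|<2/\rho$.

Choose $I$ so that the words of $\mathcal H$ have distinct restrictions and each satisfies

$$\mathrm E_j\,\mu(G_w,\ \omega_j\ne w_j)\le\sqrt\tau .$$

By Proposition 2(a), Markov's inequality and (8), a random $I$ fails with probability at most $|\mathcal H|^2\tau+|\mathcal H|\sqrt\tau<1$. A union bound over the $k$ points of $J$ then gives

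$$\|p(\mu\mid G_w)-1_{B(w)}\|_1\le2rk\,\frac{\sqrt\tau}{\rho/2}\le\frac1K .$$

This proves (a).

Suppose that $\mu(G_0)>1/K$ and that $\nu=\mu\mid G_0$ is not diffuse. The numbers $\gamma_s=\gamma_s(\nu)$ are nonincreasing, with $\gamma_0=1$ and $\gamma_k>\kappa\ge(1-1/(4d^2))^k$. So for some $s<k$,

$$\gamma_{s+1}\ge\Bigl(1-\frac1{4d^2}\Bigr)\gamma_s,\qquad\gamma_s>\kappa .$$

Draw a pair $(J,a)$, with $J\in V^s$, with probability proportional to $\nu(\omega_J=a)^2$. The mean of $\gamma_1(\nu\mid\omega_J=a)$ is $\gamma_{s+1}/\gamma_s$. By Markov's inequality, this conditional pseudo-distribution meets the hypothesis of Proposition 2(b) with probability at least $1/2$. The pairs with $\nu(\omega_J=a)<\kappa/2$ have probability at most $\kappa/(2\gamma_s)<1/2$.

We therefore obtain an event $G=G_0\cap\{\omega_J=a\}$ and a valid word $w$ with

$$\mu(G)\ge\frac{\kappa}{2K}=2\rho,\qquad \mathrm E_j\,\mu(\omega_j\ne w_j\mid G)\le\frac1{2d^2}.$$

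The pseudo-distribution $\mu\mid G$ has order at least $t+d$. Apply Proposition 2(a) to it, and sum over the position of the first disagreement in $I'$. This gives

$$\mathrm E_{I'}\,\mu(\omega_{I'}\ne w_{I'}\mid G)\le\frac1{2d^2}\sum_{i\ge0}(1-1/d)^i\le\frac12 .$$

Hence $\mathrm E_{I'}\,\mu(G,\ \omega_{I'}=w_{I'})\ge\rho$, and so $w\in\mathcal H$. But then $G\subseteq G_0$ implies $\omega_I\ne w_I$, contradicting (10). $\square$

### 3.2. The linear program

Put $L=K^2$, and for $0\le i\le L$ let $r_i=(1-4i\eta)r$, an integer that is at least $r/2$. A solution at scale $i$ will consist of $r_i$ elements of an encoded witness and $ir/K$ further elements.

For $i<L$, let $Q_i$ be the projection onto $x$ of the following LP. Its auxiliary variables are a pseudo-distribution $\mu$ of order $2t+k+d$, and vectors $u^{I,a},v^{I,a}\in\mathbb R_+^X$ for $I\in V^t$ and $a\in\mathbb F^t$. For all $I$, $a$ and $e$ we require

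$$
\begin{aligned}
u^{I,a}_e+v^{I,a}_e&\le\mu(\omega_I=a),\\
u^{I,a}_e&\le\mu(\omega_I=a,\ e\in B(\omega)),\\
|u^{I,a}|&\ge r_i\,\mu(\omega_I=a),\\
|v^{I,a}|&\ge (ir/K)\,\mu(\omega_I=a),\\
x&=\textstyle\sum_{a'}(u^{I,a'}+v^{I,a'}).
\end{aligned}\tag{11}
$$

Increasing the vectors $v^{I,a}$ shows that $Q_i$ is closed upward in the cube. Let $Q_L=\{x\in[0,1]^X:|x|\ge Kr\}$, and let $P_\varphi$ be the convex hull of $Q_0,\dots,Q_L$.

The convex hull of a union of polytopes has an extended formulation of size polynomial in the total size of their formulations [20]. Thus $P_\varphi$ is the projection of an LP of size $N$, constructible in time polynomial in $N$, where

$$\log N\le m^{O(1)}\log K. \tag{12}$$

Taking $\mu$ concentrated on one word shows that, for $0\le i\le L$,

$$U\cup S\in Q_i\quad\text{if } w\text{ is valid},\ U\subseteq B(w)\setminus S,\ |U|\ge r_i,\ |S|\ge ir/K. \tag{13}$$

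**Theorem 3.** *Let $\varepsilon\in(0,1)$. Suppose an algorithm is given an explicit LP of size $N$ whose projection onto specified variables is promised to be a covering polytope of gap at most $1+2^{-\log^{1-\varepsilon}N}$. If it runs in polynomial time and always approximates the unit cost covering problem within $2^{\log^{1-\varepsilon}N}$, then every problem in NP can be solved in quasi-polynomial time.*

**Proof.** Take $\log_2K=m^b$ for an integer constant $b$. By (12), $N$ is quasi-polynomial in $\ell$, and $K\ge6\cdot2^{\log^{1-\varepsilon}N}$ for suitable $b$ and large $\ell$. It suffices to prove two statements:

- If $\varphi$ is unsatisfiable, then $IZ(\mathbf 1)\ge Kr$.
- If $\varphi$ is satisfiable, then $IZ(\mathbf 1)\le r$ and $\operatorname{gap}(P_\varphi)\le1+6/K$.

Suppose $\varphi$ is unsatisfiable. Then $\mathcal H$ is empty in Proposition 3, so every $\mu$ in (11) is diffuse. For an integer point $S$ of $Q_i$ with $i<L$, (9) and (11) give

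$$r/2\le\sum_{e\in S}p(\mu)_e\le|S|/q+\eta r .$$

Hence $|S|\ge n/4\ge Kr$. Integer points of $Q_L$ also have at least $Kr$ elements.

Now suppose $\varphi$ is satisfiable. By (13), $IZ(\mathbf 1)\le r$. Fix $c\ge0$. Since $Q_L$ is integral, we may assume that the LP optimum is attained in some $Q_i$ with $i<L$.

Apply Proposition 3 to the corresponding $\mu$, and discard $G_0$ if its probability is at most $1/K$. Each remaining event $G$ is a union of events $\{\omega_I=a\}$. Sum their constraints in (11) and divide by $\mu(G)$. This gives $u,v\ge0$ with

$$u+v\le\mathbf 1,\qquad u\le p(\mu\mid G),\qquad |u|\ge r_i,\qquad |v|\ge ir/K .$$

The remaining events are disjoint and have total probability at least $1-1/K$. For one of them, therefore,

$$c(u+v)\le\frac{Z(c)}{1-1/K}. \tag{14}$$

*Case 1: $G=G_w$.* The vector $u$ has mass at most $1/K$ outside $B(w)$. Delete this mass, and decrease $u$ if necessary, so that $r_i-1/K\le|u|\le r_i$. Consider the system

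$$u,v\ge0,\quad u=0\text{ outside }B(w),\quad u+v\le\mathbf 1,\quad r_i-1\le|u|\le r_i,\quad |v|\ge ir/K .$$

It is a transportation system with integer data, so $(u,v)$ is the mean of a random integer solution. That solution has $|u|=r_i$ with probability at least $1-1/K$, and is then feasible by (13). Hence

$$IZ(c)\le\frac{c(u+v)}{1-1/K}.$$

*Case 2: $\mu\mid G$ is diffuse.* We first find a valid word $w$ such that

$$\bigl||B(w)\cap T|-|T|/q\bigr|\le\eta r\qquad\text{for every prefix }T. \tag{15}$$

The uniform distribution on any $2/\kappa$ valid words is diffuse, since its value of $\gamma_k$ is at most $\kappa/2+(1-1/d)^k\le\kappa$. By (9), fewer than $2/\kappa$ words violate (15) for a given prefix in a given direction. As $4n/\kappa<2^\ell$ for large $\ell$, the required word exists.

Let $\bar u_e=\min\{u_e,1/q\}$. By (9), $|\bar u|\ge r_i-\eta r$. Let $B'$ consist of the $r_i-2\eta r$ cheapest elements of $B(w)$. From (2) and (15),

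$$c(B')\le\int_0^\infty\bigl(r_i-\eta r-|T_\theta|/q\bigr)^+d\theta\le\int_0^\infty\bar u(X\setminus T_\theta)\,d\theta\le cu .$$

Let $S$ be the prefix with $(i+1)r/K$ elements. Then $|S|/q\le Kr/q=\eta r$, so (15) gives $|B(w)\cap S|\le2\eta r$. Thus $|B'\setminus S|\ge r_{i+1}$, and $B'\cup S$ is feasible by (13).

Let $c^*$ be the largest cost in $S$. The vector $\bar u$ has mass at least $r_i-2\eta r\ge r/4$ outside $S$, so $c^*\le4cu/r$. The first $ir/K$ elements of $S$ cost at most $cv$. Therefore

$$IZ(c)\le c(B')+c(S)\le cu+cv+\frac rKc^*\le\Bigl(1+\frac4K\Bigr)c(u+v).$$

In both cases, (14) yields $IZ(c)\le(1+6/K)Z(c)$. $\square$

**Remark.** The auxiliary variables lie in $[0,1]$, and they are 0 or 1 in all the integer solutions constructed above. We may shift each of them by $K$ and require it to be an integer. Theorem 3 then holds for explicit pure integer programs, with coefficients of both signs, where the gap is measured over all nonnegative costs on all variables.

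## 4. Cut covering problems

The facets of the preceding polytopes may have arbitrary nonnegative coefficients. We now consider the cutset formulation studied in [1],

$$\text{minimize } cx\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \text{ for all vertex sets }S,\qquad x\in\{0,1\}^n,$$

where the graph has $n$ edges and $f$ takes values in $\{0,1\}$. For proper $f$ there is a 2-approximation [21]. For arbitrary $f$, Bertsimas and Vohra observed that the gap can be large. We show that the problem remains hard for generic algorithms when the gap is small.

The algorithm may evaluate $f$. It may also submit $x\ge0$ and receive a cut of minimum $x$-weight among those with $f(S)=1$, which suffices to solve the relaxation. As in other oracle lower bounds, for example [22], we plant random solutions in a symmetric instance. They must be abundant enough to control the gap for all costs, yet too rare to find.

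**Theorem 4.** *Let $n$ be even and large, and let $10\ln n\le\alpha\le\sqrt n$. For every randomized algorithm making at most $e^\alpha$ oracle calls, there is a 0–1 cut covering instance on $n$ edges, with an oracle, such that:*

*(a) the gap is at most $48\alpha$, and $IZ(\mathbf 1)\le5\alpha$;*

*(b) the algorithm finds a solution with fewer than $n/2$ edges with probability $o(1)$.*

**Proof.** Take a star with edge set $X$, so that every subset of $X$ is a cut. Let $h=n/2$. For each integer $t$ with $8\alpha<t\le h+1$, put $r_t=\lceil2\alpha n/t\rceil$. Plant each $r_t$-subset of $X$ as a set of type $t$ with probability $n^3/\binom{h-1+t}{r_t}$, making all choices independently.

Call a set feasible if it has at least $h$ elements or contains a planted set. Give requirement one to the cuts whose complements in $X$ are infeasible. The integer solutions are then exactly the feasible sets.

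The expected number of planted sets inside a fixed $(h-1)$-set is at most

$$\sum_tn^3\Bigl(\frac{h-1}{h-1+t}\Bigr)^{r_t}\le n^4e^{-2\alpha}\le e^{-3\alpha/2}. \tag{16}$$

With probability $1-o(1)$, both of the following hold:

1. Every $(h-1)$-set contains at most $n$ planted sets.
2. For each type $t$, every set $T$ of size $h-1+t$ contains at least $n^3/2$ sets of type $t$, and each element of $T$ lies in at most $2n^3r_t/|T|$ of them.

For the first, (16) bounds the failure probability for one set by $1/n!$. For the second, all the means are at least $n^2$, and Chernoff bounds apply. A union bound finishes both arguments.

Assume these two properties. Then $IZ(\mathbf 1)\le r_{h+1}\le5\alpha$. Moreover,

$$IZ(c)\le\frac{24\alpha}{t}\,c(T)\qquad\text{whenever }|T|=h-1+t,\ t\ge1. \tag{17}$$

For $t\le8\alpha$, this holds because $T$ itself is feasible. For larger $t$, a random set of type $t$ inside $T$ contains each element with probability at most $4r_t/|T|\le24\alpha/t$.

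Let $x$ be an optimal LP solution. Number the edges so that $x_1\ge\dots\ge x_n$, put $x_{n+1}=0$, and let $T_t=\{1,\dots,h-1+t\}$.

Suppose first that $x(X\setminus T_0)\ge1/2$. With $\lambda_t=x_{h-1+t}-x_{h+t}$, we have $x\ge\sum_{t\ge1}\lambda_t1_{T_t}$ and $\sum_{t\ge1}t\lambda_t=x(X\setminus T_0)$. By (17), $cx\ge IZ(c)/(48\alpha)$.

Suppose instead that $x(X\setminus T_0)<1/2$, and let $\mathcal B$ be the family of planted sets inside $T_0$. If $S\subseteq T_0$ meets every member of $\mathcal B$, then $T_0\setminus S$ is infeasible, so $x(S)>1/2$. In particular, $\mathcal B$ is nonempty. We may assume $IZ(c)>0$, and then $c/IZ(c)$ is a fractional hitting set for $\mathcal B$.

The weighted hitting set LP with at most $n$ constraints has gap at most $1+\ln n$ [23]. Using $x$ as the weights gives

$$\frac12<(1+\ln n)\,\frac{cx}{IZ(c)} .$$

This completes (a).

For (b), note that every required cut has at least $h+1$ edges. On query $x$, the oracle may return the complement of the $h-1$ heaviest edges, with ties broken by index, unless those edges contain a planted set. Similarly, an evaluation of $f$ is unaffected by the planting unless one specified set of at most $h-1$ edges contains a planted set.

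Fix the random choices of the algorithm and run it on the instance with nothing planted. Its calls, and its output if that has fewer than $h$ edges, specify at most $e^\alpha+1$ such sets. By (16), with probability $1-o(1)$ none of them contains a planted set. The run on the planted instance is then identical and produces no solution with fewer than $h$ edges. Averaging over the plantings that have the two properties above gives the required instance. $\square$

## 5. Concluding remarks

A solvable relaxation with a small gap for all costs does not, by itself, yield an approximation algorithm. In the models considered here, a general rounding method must use further structure of the constraints. The following questions remain open.

1. Suppose a set covering matrix with $m$ rows is listed explicitly and has constant gap for all costs. Can a constant ratio, or even a ratio $o(\log m)$, be attained in polynomial time? Our constructions use implicit rows or auxiliary variables and do not decide this.
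2. Does the conclusion of Theorem 4 hold for polynomially many calls when the gap is constant? Our planting argument needs a gap of order at least $\log n$.
3. A gap of $1+O(1/n)$ gives a constant ratio by the method of [3], whereas a gap of $1+n^{-\delta}$ does not, by Theorem 2. At which exponent does rounding become possible?
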